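\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{\bf A short convergence proof of the adaptive gradient method for generalized tensor eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The adaptive gradient (AG) method of Yu, Yu, Xu and Song [arXiv:1601.01399] computes generalized tensor eigenpairs by a curvilinear search on the unit sphere. We give a short, self-contained proof of its global convergence and its linear rate. The objective is constant on rays, so its values at two nearby unit vectors can be compared along the perpendicular from one of them to the ray through the other. The mean value theorem on one such segment gives global convergence. Taylor's formula on another gives the linear rate. The second estimate also proves convergence of the iterates under the second order condition, which the original proof of the rate takes for granted.

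{\bf Keywords:} Symmetric tensor, Generalized eigenpair, Gradient method, Homogeneity, Linear convergence.
\end{abstract}

\section{Introduction}

Let $\mathcal{A}=(a_{i_1\cdots i_m})$ be a real symmetric tensor of even order $m$ and dimension $n\ge 2$. For $x\in\mathbb{R}^n$, write
\[
(\mathcal{A}x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},
\qquad \mathcal{A}x^m=x^T(\mathcal{A}x^{m-1}).
\]
Let $\mathcal{B}$ be a second such tensor, with $\mathcal{B}x^m>0$ for $x\ne0$. Following Chang, Pearson and Zhang \cite{CPZ09}, a {\bf generalized eigenpair} is a real solution $(\lambda,x)$, $x\neq0$, of
\[
\mathcal{A}x^{m-1}=\lambda\mathcal{B}x^{m-1}.
\]
Suitable choices of $\mathcal{B}$ give the $Z$- and $H$-eigenpairs of Qi \cite{Qi05} and Lim \cite{Lim05}.

In \cite{KM14}, Kolda and Mayo computed such pairs by a power method with an adaptive shift. In \cite{HCD15}, Hao, Cui and Dai computed $Z$-eigenpairs by exact searches on great circles. In \cite{YYXS16}, Yu, Yu, Xu and Song replaced the exact search by an inexact one. Their adaptive gradient (AG) method treats the problem
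\begin{equation}\label{problem}
\max f(x)=\frac{\mathcal{A}x^m}{\mathcal{B}x^m}\ \ \mbox{subject to}\ \ x\in\mathbb{S}^{n-1},
\end{equation}
where $\mathbb{S}^{n-1}$ is the Euclidean unit sphere. Their main result \cite[Theorems 2 and 3]{YYXS16} says that the gradients at the iterates tend to zero from any starting point, and that the eigenvalue estimates converge linearly under a second order sufficient condition. The purpose of this paper is to prove both parts in a simpler way.

The function $f$ is smooth on $\mathbb{R}^n\setminus\{0\}$. We denote its Hessian by $H(x)$ and its gradient by
\[
g(x)=\frac{m}{\mathcal{B}x^m}\big(\mathcal{A}x^{m-1}-f(x)\mathcal{B}x^{m-1}\big).
\]
Thus $g(x)=0$ exactly when $(f(x),x)$ is a generalized eigenpair. Apart from smoothness, we only use that for $t>0$,
\begin{equation}\label{hom}
f(tx)=f(x),\qquad g(tx)=g(x)/t,\qquad x^Tg(x)=0.
\end{equation}
The last two identities are the derivatives of the first in $x$ and in $t$. They allow us to replace an arc of the sphere by a straight segment, as follows.

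\begin{lemma}\label{foot}
Let $x,y\in\mathbb{S}^{n-1}$ with $\gamma=x^Ty\ge0$, and put $p=\gamma x$. Then $y-p\perp x$ and $\|y-x\|\le2\|y-p\|$. If $\gamma>0$, then $f(p)=f(x)$ and $g(p)=g(x)/\gamma$.
\end{lemma}

\noindent{\bf Proof.} We have $x^T(y-p)=0$ and $\|p-x\|=1-\gamma\le\sqrt{1-\gamma^2}=\|y-p\|$. Now use the triangle inequality and (\ref{hom}). $\quad\Box$\\

Section 2 reviews the known arguments and says what we borrow from them. Section 3 states the method and proves the two theorems, without relying on any cited result. Section 4 gives two examples on the scope of the theorems, and Section 5 concludes.

\section{Some existing convergence proofs}

\subsection{Global convergence}

The usual plan goes back to Armijo \cite{Armijo66}: show that all short steps pass the search test, so that backtracking cannot make the stepsize small. On the sphere, the work lies in controlling the bending of the search path. In \cite{YYXS16}, following \cite{HCD15}, the path is differentiated, the gain is split into three terms, and two integrals involving square roots are estimated. In \cite{CQW15}, Chen, Qi and Wang made a direct estimate for a different path, built from the Cayley transform. In \cite{BAC19}, Boumal, Absil and Cartis treated general retractions by first proving a uniform quadratic bound for the pulled-back objective.

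The shortest earlier argument that we know for the AG path is that of Balashov, Polyak and Tremba \cite[Lemma 1]{BPT19}. On the sphere, their algorithm GPA2 is the AG update with a fixed stepsize. They estimate the gain of a step in the tangent plane, bound the distance from there to the surface, and subtract the loss caused by returning to it. In our proof the last two estimates are not needed.

The use of scale invariance to straighten a search path is not new. Arora, Li and Lyu \cite{ALL19} combined (\ref{hom}) with Taylor's formula along straight gradient steps in their study of batch normalization. Xu, Li and Li \cite{XLL23} also rewrite a curvilinear search for tensor eigenpairs as a search along a line.

\subsection{Linear convergence}

Here the usual plan is Polyak's \cite{Polyak63}: bound the gap $f(x^*)-f(x)$ by a multiple of $\|g(x)\|^2$. In \cite[Theorem 3]{BPT19}, this inequality is a hypothesis. In \cite{YYXS16}, an asymptotic form of it is derived by replacing $x_k-x^*$ with an approximately tangent vector, expanding $f$ and $g$ with error terms, and using a Cholesky factorization of the reduced Hessian. On a general manifold, Rebjock and Boumal \cite{RB23} obtain it from a Hessian condition by way of quadratic growth and an error bound. Linear rates for Riemannian Armijo searches are proved in \cite[Theorem 4.5.6]{AMS08} and \cite{LWWY19}.

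One must also know that the iterates stay near $x^*$. In \cite{YYXS16}, their convergence is inferred from $\|g(x_k)\|\to0$, which by itself shows only that accumulation points are stationary. The standard tools for this step are a capture theorem \cite[Section 4.4]{AMS08}, \cite[Section 3]{RB23}, or the \L ojasiewicz inequality, as in \cite{CQW15}.

We keep the plans of Armijo and Polyak and the idea of capture. What changes is the choice of segment. The segment in Lemma \ref{foot}, with $x=x^*$, is exactly orthogonal to $x^*$. Hence the second order condition applies to it directly, and the classical one-line estimate for strongly concave functions can be used with no chart and no error term. Capture is then read off from the same line.

\section{Convergence of the inexact gradient method}

Write $g_k=g(x_k)$. The method is as follows.

\noindent\rule{\textwidth}{1pt}
\underline{\textbf{Algorithm 1: AG method \cite{YYXS16} with backtracking}}\\
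Choose $x_0\in\mathbb{S}^{n-1}$ and $\rho,\beta\in(0,1)$. Set $k=0$.\\
\textbf{While} $g_k\neq0$ \textbf{do}\\
\textbf{1:} Choose a trial stepsize $\bar\alpha_k\in(0,1/\|g_k\|]$.\\
\textbf{2:} With $x_k(\alpha)=\sqrt{1-\alpha^2\|g_k\|^2}\,x_k+\alpha g_k$, let $\alpha_k$ be the first of the numbers $\alpha=\bar\alpha_k,\beta\bar\alpha_k,\beta^2\bar\alpha_k,\ldots$ for which
\begin{equation}\label{search}
f(x_k(\alpha))\ge f(x_k)+\rho\alpha\|g_k\|^2.
\end{equation}
\textbf{3:} Set $x_{k+1}=x_k(\alpha_k)$ and increase $k$ by one.\\
\textbf{End while}\\
\noindent\rule{\textwidth}{1pt}

Since $g_k\perp x_k$, all iterates are unit vectors. A finite run ends at an exact eigenpair, so statements about limits refer to infinite runs.

The map $g$ is smooth away from the origin, so it has a Lipschitz constant $L>0$ on the compact shell $\Omega=\{z:\frac12\le\|z\|\le1\}$. In particular, the Lipschitz hypothesis of \cite{YYXS16} always holds. By (\ref{hom}),
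\begin{equation}\label{gbound}
\|g_k\|=\|g(x_k/2)-g(x_k)\|\le L/2.
\end{equation}

We allow any trial stepsizes with $a:=\inf_k\bar\alpha_k>0$. This includes the rule of \cite[Section 4]{YYXS16}, which takes $\beta=\frac12$ and, for $k\ge1$,
\[
\bar\alpha_k=\min\left\{\frac1{\|g_k\|},\ \frac{\|x_k-x_{k-1}\|}{\|g_k-g_{k-1}\|}\right\}\ge\frac1L .
\]
(A quotient with zero denominator is read as $+\infty$.) In \cite{YYXS16}, backtracking is specified in the convergence proof and in the experiments, not in the displayed algorithm. Example 1 below shows that some such safeguard is necessary.

\begin{theorem}\label{global}
Condition (\ref{search}) holds whenever $0<\alpha\le(1-\rho)/L$. Hence Algorithm 1 is well defined, and
\begin{equation}\label{gain}
f(x_{k+1})-f(x_k)\ge c\|g_k\|^2,\qquad c=\rho\min\{a,\ \beta(1-\rho)/L\}>0.
\end{equation}
Moreover $\|g_k\|\to0$, and $(f(x^*),x^*)$ is a generalized eigenpair for every accumulation point $x^*$ of $\{x_k\}$.
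\end{theorem}

\noindent{\bf Proof.} Let $0<\alpha\le(1-\rho)/L$. By (\ref{gbound}), $\gamma=\sqrt{1-\alpha^2\|g_k\|^2}\in[\frac12,1]$. Put $p=\gamma x_k$, so that $f(p)=f(x_k)$ and $g(p)=g_k/\gamma$. Since $g_k\perp p$, the segment from $p$ to $x_k(\alpha)=p+\alpha g_k$ lies in $\Omega$. By the mean value theorem, for some $z$ on this segment,
\begin{align*}
f(x_k(\alpha))-f(x_k)=\alpha g_k^Tg(z)&\ge\alpha g_k^Tg(p)-L\alpha^2\|g_k\|^2\\
&=(1/\gamma-L\alpha)\,\alpha\|g_k\|^2\ \ge\ \rho\alpha\|g_k\|^2.
\end{align*}
So the search stops. Either $\alpha_k=\bar\alpha_k\ge a$, or $\alpha_k/\beta$ was rejected and therefore exceeds $(1-\rho)/L$. In both cases (\ref{search}) gives (\ref{gain}). As $f$ is bounded on the sphere, summing (\ref{gain}) gives $\sum_k\|g_k\|^2<\infty$. Thus $g_k\to0$, and $g(x^*)=0$ by continuity. $\quad\Box$\\

We turn to the rate. The second order sufficient condition for (\ref{problem}) at a stationary point $x^*$ is
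\begin{equation}\label{sosc}
\sigma:=\min\{-v^TH(x^*)v:\ v\perp x^*,\ \|v\|=1\}>0.
\end{equation}
In \cite{YYXS16}, the number $\sigma$ is called $\lambda_{n-1}$, and $x^*$ is the limit of the iterates. We only require $x^*$ to be an accumulation point.

\begin{theorem}\label{linear}
Suppose that (\ref{sosc}) holds at an accumulation point $x^*$ of the iterates of Algorithm 1. Then $x_k\to x^*$, and the gaps $e_k=f(x^*)-f(x_k)$ are positive and tend to zero linearly:
\begin{equation}\label{rate}
\limsup_{k\to\infty}\frac{e_{k+1}}{e_k}\le1-2c\sigma<1.
\end{equation}
\end{theorem}

\noindent{\bf Proof.} By (\ref{gain}), $f(x_k)$ increases strictly, and its limit must be $f(x^*)$. So $e_k>0$. Fix $\mu\in(0,\sigma)$. Choose a closed ball $U\subset\mathbb{R}^n$ with center $x^*$ and radius $r\in(0,1)$ on which $\|H(z)-H(x^*)\|\le\sigma-\mu$. Then
\[
v^TH(z)v\le-\mu\|v\|^2\quad\mbox{for all } z\in U \mbox{ and } v\perp x^*.
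\]

Let $x_k\in U$, so that $x_k^Tx^*>0$. Put $p=(x_k^Tx^*)x^*$ and $v=p-x_k$. By Lemma \ref{foot}, $v\perp x^*$ and $e_k=f(x_k+v)-f(x_k)$. Also $p\in U$, by Pythagoras' theorem. Condition (\ref{search}) and Taylor's formula on the segment from $x_k$ to $p$ now give
\begin{equation}\label{chain}
0<\rho\alpha_k\|g_k\|^2\le e_k-e_{k+1}\le e_k\le\|g_k\|\|v\|-\frac\mu2\|v\|^2\le\frac{\|g_k\|^2}{2\mu}.
\end{equation}
Together with (\ref{gain}), this yields
\begin{equation}\label{contract}
e_{k+1}\le e_k-c\|g_k\|^2\le(1-2c\mu)e_k\quad\mbox{whenever } x_k\in U.
\end{equation}

It remains to keep the iterates in $U$. The chain (\ref{chain}) also shows that $\alpha_k\le1/(2\rho\mu)$ and $\|v\|\le2\|g_k\|/\mu$. By Lemma \ref{foot}, applied to $(x,y)=(x_k,x_{k+1})$ and to $(x,y)=(x^*,x_k)$,
\[
\|x_{k+1}-x^*\|\le2\alpha_k\|g_k\|+2\|v\|\le\frac{1+4\rho}{\rho\mu}\|g_k\|\quad\mbox{whenever } x_k\in U.
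\]
Since $g_k\to0$ and $x^*$ is an accumulation point, there is an index $K$ such that $x_K\in U$ and the right side is at most $r$ for all $k\ge K$. By induction, $x_k\in U$ for all $k\ge K$, and the same bound gives $x_k\to x^*$. Hence (\ref{contract}) holds for all $k\ge K$. Letting $\mu\uparrow\sigma$ proves (\ref{rate}). $\quad\Box$\\

If $x_k\to x^*$ is granted, as in \cite{YYXS16}, the proof is finished at (\ref{contract}) by letting $\mu\uparrow\sigma$. It works for any constant $c>0$ for which the inequality in (\ref{gain}) holds, and $1-2c\sigma$ is the bound obtained in \cite{YYXS16}.\\

\noindent{\bf Remark.} The shell $\Omega$ is only a convenience. Let $L_0$ be a Lipschitz constant of $g$ on the sphere, and let $M>0$ bound $\|g\|$ there. The same segment shows that (\ref{search}) holds for $0<\alpha\le(1-\rho)/(M+L_0)$, which for $\rho=\frac12$ is the range given in \cite{YYXS16}. Indeed, $s=\alpha\|g_k\|<1$, so $\gamma>0$ and the mean value point $z$ exists as before. The unit vector $\hat z=z/\|z\|$ satisfies $x_k^T\hat z=\gamma/\|z\|\ge\gamma$, so $\|\hat z-x_k\|\le\|x_k(\alpha)-x_k\|\le s+s^2$. Since $L_0\alpha\le1$, we have $L_0s\le M$, and therefore
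\[
\|g(\hat z)-g_k\|\le L_0(s+s^2)\le(L_0+M)s\le(1-\rho)\|g_k\|.
\]
It follows that $g_k^Tg(z)=g_k^Tg(\hat z)/\|z\|\ge\rho\|g_k\|^2$.

\section{Examples}

Numerical results for the AG method are reported in \cite{YYXS16}. Here we give two exact examples which explain how the theorems have been stated. Take $m=n=2$, $\mathcal{A}=\mathrm{diag}(1,0)$ and $\mathcal{B}=I$. If $x_k=(\cos\theta_k,\sin\theta_k)^T$ with $0<\theta_k\le\pi/4$, then
\[
f(x_k)=\cos^2\theta_k,\qquad\|g_k\|=\sin2\theta_k,\qquad\theta_{k+1}=\theta_k-\arcsin(\alpha_k\sin2\theta_k).
\]
Condition (\ref{sosc}) holds at $x^*=(1,0)^T$ with $\sigma=2$. In both examples $\theta_0=\pi/4$.\\

{\it Example 1} (The test (\ref{search}) alone is not enough). Let $\alpha_k=2^{-k}\delta$ with $\delta=\min\{1/8,(1-\rho)/L\}$. Every step satisfies (\ref{search}), by the first assertion of Theorem \ref{global}, whose proof does not involve the trial stepsizes. Since $\arcsin t\le\pi t/2$ on $[0,1]$, the angle decreases by at most $\pi\delta\le\pi/8$ in total. Hence $\|g_k\|\ge1/\sqrt2$ for all $k$.\\

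{\it Example 2} (The convergence can be faster than linear). Let $\rho\le\frac12$ and $\bar\alpha_k=\frac12$, and write $s=\sin\theta_k$. The angle $\theta'=\theta_k-\arcsin(s\cos\theta_k)$ of the trial point lies in $(0,\theta_k)$, and
\[
\sin\theta'=s\Big(\sqrt{1-s^2\cos^2\theta_k}-\cos^2\theta_k\Big)\le s^3.
\]
The gain is at least $s^2-s^6\ge s^2(1-s^2)=\frac14\|g_k\|^2$, so the trial step is accepted. Thus $e_0=\frac12$ and $e_{k+1}\le e_k^3$, and $e_{k+1}/e_k\to0$. The proof of \cite[Theorem 3]{YYXS16} opens by announcing a limiting ratio in $(0,1)$, but then treats only the upper bound. This example shows that the lower bound can fail, so linear convergence has to be understood in the usual sense (\ref{rate}).

\section{Conclusion}

Both convergence theorems for the AG method follow by dropping a perpendicular onto a ray on which the objective is constant. From the trial point to the ray through $x_k$, the perpendicular is the gradient step, and it gives the sufficient increase. From $x_k$ to the ray through $x^*$, it lies in the subspace where the Hessian is negative definite, and it gives the linear rate and the convergence of the iterates together. The argument is less general than the Riemannian theory, but it applies unchanged to every $C^2$ function on $\mathbb{R}^n\setminus\{0\}$ that is positively homogeneous of degree zero.

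\end{document}
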